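# On Exact-Variance Concentration and Gaussian Coupling for Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the variance reduction achieved by sampling without replacement passes in full to the tails of smooth nonlinear statistics. The design may be any strongly Rayleigh design, such as simple random, stratified, conditional Poisson, pivotal or determinantal sampling. If the first- and second-order jackknife differences of a statistic $f$ have size at most $b$, there is a standard normal variable $Z$ with
$$|f-\mathbb Ef-\sqrt{\operatorname{Var}f}\,Z|\le Cb(1+Z^2),$$
where $C$ is an absolute constant. This gives Bernstein's inequality with the exact variance, matching lower bounds on the tails, and a Berry–Esseen bound, all without logarithmic losses. For bounded U-statistics of any order $r$ on a sample of size $m$, the error scale is $r/m$, which is optimal.

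## 1 Introduction

The main statistical benefit of sampling without replacement is a smaller variance. For a simple random sample of $m$ units out of $N$, the variance of the mean shrinks by the finite-population correction $(N-m)/(N-1)$. Stratified, pivotal and determinantal designs can shrink it much further, by an amount that depends on both the design and the statistic. One would like tail bounds to inherit this reduction.

Known results fall into three groups. Hoeffding-type bounds [19, 2] match those for independent sampling and ignore the reduction. Serfling-type bounds [29, 6, 3, 8] recover the finite-population correction for simple random sampling. The recent work of Li, Zhu and Liu [20] unifies many of them through a Bernstein inequality for general functions, in which the variance is replaced by the mean of a surrogate. The third group treats negatively dependent designs [25, 18, 13, 1]. For general functions, these bounds use variance proxies of the same kind as for independent sampling. The exact variance is available for sums under determinantal designs [11, 5].

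Three gaps remain. First, for nonlinear statistics the proxy can exceed the variance by an unbounded factor. For U-statistics of order $r$, the bounds of [3, 20] contain the correction but lose a factor $r$, while [2] has the right dependence on $r$ and no correction. Second, the Serfling-type arguments rely on the symmetry of simple random sampling. Third, an upper bound does not tell us how large the tail actually is.

### 1.1 Contributions and organization of the paper

**(1) General inequality (Section 2).** We determine every quantile of a smooth statistic, under every strongly Rayleigh design, up to an error on the scale of one observation's influence. The design enters only through the mean and variance of the statistic, so no correction factor or surrogate has to be found.

**(2) Applications (Sections 3 and 4).** We treat smooth functions of sums in any dimension, and bounded U-statistics of every order. For simple random sampling we obtain a Bernstein–Serfling inequality with both the finite-population correction and the right dependence on the order.

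Section 5 discusses optimality and the role of the hypotheses, and Section 6 concludes. The proofs are in the Appendix.

## 2 A General Inequality

A *design* is the law of a random $m$-element subset $S$ of $[N]=\{1,\dots,N\}$. We write $\pi_i=\mathbb P\{i\in S\}$ and discard units with $\pi_i=0$. The design is *strongly Rayleigh* [9] if
$$p(z)=\mathbb E\prod_{i\in S}z_i\ne0\qquad\text{whenever }\operatorname{Im}z_i>0\text{ for all }i .$$
Examples are simple random and stratified sampling, conditional Poisson, Sampford and pivotal sampling, determinantal designs, and weighted spanning trees [9, 10]. Independent observations on finite spaces are the case of one unit per stratum.

A set is *admissible* if it is contained in a set in the support of the design. A *statistic* is a real function $f$ on the admissible sets of sizes $m$, $m-1$ and $m-2$. Writing $S-i$ for $S\setminus\{i\}$, its jackknife differences are
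$$D_if(S)=f(S)-f(S-i),$$
$$D_{ij}f(S)=f(S)-f(S-i)-f(S-j)+f(S-i-j).$$
Only $f(S)$ appears in our conclusions, so the values on smaller sets may be chosen freely.

**Definition 1.** *Let $b>0$. A statistic $f$ is $b$-smooth if, for every $S$ in the support,*
$$\max_{i\in S}|D_if(S)|\le b\qquad\text{and}\qquad\sum_{i,j\in S,\ i\ne j}\big(D_{ij}f(S)\big)^2\le b^2 .$$

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *Let the design be strongly Rayleigh, let $f$ be $b$-smooth, and put $X=f(S)-\mathbb Ef(S)$ and $\sigma^2=\operatorname{Var}f(S)$. Then, for every $z\in\mathbb R$,*
$$\mathbb P\{X>\sigma z+Cb(1+z^2)\}\le\bar\Phi(z).\tag{1}$$
*Moreover, on an extension of the probability space there is a standard normal variable $Z$ such that*
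$$|X-\sigma Z|\le Cb(1+Z^2)\qquad\text{almost surely}.\tag{2}$$

No assumption is made on the inclusion probabilities, on the sampling fraction or on the size of $\sigma$.

**Corollary 2.** *In the setting of Theorem 1, the following hold.*

*(a) (Bernstein.) For all $t>0$,*
$$\mathbb P\{X>t\}\le\exp\Big\{-\frac{t^2}{2\sigma^2+Cbt}\Big\}.$$

*(b) (Cramér.) For $z\ge0$ with $1+z\le c\sigma/b$,*
$$\Big|\log\frac{\mathbb P\{X>\sigma z\}}{\bar\Phi(z)}\Big|\le C(1+z)^3\,\frac b\sigma .$$

*(c) (Berry–Esseen.) If $\sigma>0$, then $\sup_z|\mathbb P\{X\le\sigma z\}-\Phi(z)|\le Cb/\sigma$.*

**Remark.** Lower tails follow by passing to $-f$. Random sample sizes are also covered. Every strongly Rayleigh measure is the projection of a fixed-size one on a larger ground set [9, Theorem 4.2], and the added units contribute zero differences.

### 2.1 Comparison with Known Concentration Inequalities

For simple random sampling, let $V(f)$ be the sum of the squared decreases of $f$ over all swaps of a sampled unit with an unsampled one. Theorem 1 of [20] states that $V(f)\le g$ and $V(g)\le a^2g$ imply
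$$\mathbb P\{X\ge t\}\le\exp\{-Nt^2/(4\mathbb Eg+2at)\}.$$
Corollary 2(a) replaces $4\mathbb Eg/N$ by $2\operatorname{Var}f$ and holds for all strongly Rayleigh designs. Part (b) shows that its exponent is asymptotically exact for $\sigma\ll t\ll\sigma^2/b$. The hypotheses differ: the one-sided condition of [20] admits suprema, and ours generally does not.

For strongly Rayleigh designs, Pemantle and Peres [25] prove a sub-Gaussian bound for Lipschitz functions with proxy of order $mb^2$. Breuer and Duits [11] and Bardenet et al. [5] obtain a constant multiple of the true variance for sums under determinantal designs. Michelen and Sahasrabudhe [24] prove central limit theorems for strongly Rayleigh counts from the location of zeros. These variance-sensitive results concern linear statistics.

For independent observations, Maurer [23] proves a Bernstein inequality for functions of bounded interaction, with the Efron–Stein proxy. Berry–Esseen bounds for nonlinear statistics are given in [30, 12]. Normal approximation under simple random sampling and random permutations is studied in [7, 21]. For independent sums, (2) is the quantile inequality behind the Komlós–Major–Tusnády construction; see [22].

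### 2.2 Technical Novelty

We write $X=L+R$ with $L$ linear. The linear part is handled by a short argument on zeros of polynomials, in the spirit of [24], followed by the classical method of cumulants [14]. The two new steps concern $R$.

The first shows that $R$ has exponential tails on the scale $b$. Results of this kind are known for independent variables and for the multislice [17, 28]. A general design has no Hoeffding decomposition, and we use instead a transport inequality for densities that change little under a swap. Its entropy term is absorbed by a self-bounding argument modelled on that of [20].

Tail bounds for $R$ alone would leave an extra error $b\log(\sigma/b)$ in (2). The second step removes it, by showing that $R$ keeps its exponential tail when $L$ is confined to a window of width $b$. Here we lack the independence on which [30, 12] rely. We reveal the sample in random order and prove that the conditional variance of $L$ cannot collapse much faster than the unrevealed fraction of the sample. Hence $R$ is essentially determined while $L$ is still spread out.

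## 3 Smooth Functions of Sums

Let $v_1,\dots,v_N$ lie in the unit ball of a normed space, and put $\bar v(A)=m^{-1}\sum_{i\in A}v_i$.

**Theorem 3.** *Let $\Psi$ be twice continuously differentiable on an open convex set containing $\bar v(A)$ for all admissible $A$ with $|A|\ge m-2$. Suppose that its first two derivatives have norm at most $B$ there. Under any strongly Rayleigh design, the conclusions of Theorem 1 and Corollary 2 hold for $f=\Psi(\bar v)$ with $b=B/m$.*

**Discussion.** With $v_i$ proportional to $y_i/\pi_i$, the vector $\bar v(S)$ is a rescaled Horvitz–Thompson estimator. The theorem therefore covers ratio, correlation and regression estimators whose denominators stay away from zero. The dimension does not appear.

## 4 U-Statistics

Let $1\le r\le m$, and let $K$ be a function on $r$-element sets with values in an interval of length $\Delta$. Define
$$U(A)=\binom{|A|}{r}^{-1}\sum_{T\subseteq A,\ |T|=r}K(T).$$
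No regularity of $K$ is assumed. For instance, $K$ may be any bounded learning rule, and $U$ is then its subsampled ensemble.

**Theorem 4.** *Under any strongly Rayleigh design, the conclusions of Theorem 1 and Corollary 2 hold for $U(S)$ with $b=\Delta r/m$. In particular,*
$$\mathbb P\{U-\mathbb EU>t\}\le\exp\Big\{-\frac{t^2}{2\operatorname{Var}U+C\Delta rt/m}\Big\}.$$

For simple random sampling, let $u=N-m\ge1$, and let $\sigma_K^2$ be the variance of $K$ at a uniformly chosen $r$-subset of $[N]$.

**Theorem 5.** *Under simple random sampling, for all $t>0$,*
$$\mathbb P\{U-\mathbb EU>t\}\le\exp\Big\{-\frac mr\cdot\frac{t^2}{2\frac{u}{N-r}\sigma_K^2+C\Delta t}\Big\}.$$

**Discussion.** In the same normalization, the variance term in [20, Theorem 12] is $8r\frac uN\sigma_K^2$. The bound of Ai et al. [2] has $2\sigma_K^2$, and they list the missing finite-population correction as a limitation. Ercan [15] treats more general designs, also in terms of the law of the kernel. Theorem 4 goes further than Theorem 5, since $\operatorname{Var}U$ can be far below any bound in terms of $\sigma_K^2$. For independent data and sub-exponential kernels, Ritzwoller and Syrgkanis [26] reach the variance of the Hájek projection, with a remainder of order $(r/m)\log^2m$ at confidence $1-C/m$.

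**Variance estimate.** The unbiased sample variance $\hat s^2$ of a population in $[0,1]$ is the case $K(x,y)=(x-y)^2/2$. With $s^2=\mathbb E\hat s^2$ we have $\sigma_K^2\le s^2/2$. By Theorem 5, with probability at least $1-2e^{-x}$,
$$|\hat s^2-s^2|\le s\sqrt{\frac{2ux}{m(N-2)}}+\frac{Cx}{m}.\tag{3}$$
This is a Serfling-type variance estimate of the kind asked for in [6].

## 5 Optimality of the Rates

**(i) The scale $r/m$ is necessary.** Take simple random sampling with $N=2m$, and $K(T)=\mathbf 1\{1\in T\}$. Then $U-\mathbb EU=\pm r/(2m)$. In any coupling, the error in (2) is at least $r/(4m)$ on $\{|Z|\le1/2\}$.

**(ii) The term $Z^2$ is necessary.** Let $Y$ be a sum of $m$ independent signs. The statistic $Y^2/m$ is $2$-smooth, has variance at most $2$, and converges in law to $\chi^2_1$. The upper $\bar\Phi(z)$-quantile of $\chi_1^2$ is at least $z^2$ for $z\ge0$.

**(iii) First-order differences do not suffice.** The statistic $|Y|$ has first differences at most $1$. If Corollary 2(a) held for it with $b=1$, letting $m\to\infty$ would give
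$$\mathbb P\{|Z|-\mathbb E|Z|>t\}\le e^{-t^2/(2(1-2/\pi))},$$
which fails for large $t$.

**(iv) Log-concavity of the design does not suffice.** Draw a simple random sample of even size $m$ from two groups of $m$ units each, and condition on at least half of it coming from the first group. This is the uniform law on the bases of a matroid. It has a log-concave generating polynomial and satisfies the modified log-Sobolev inequality [4, 13]. Yet the count in the first group, shifted and rescaled, converges to $|Z|$. As in (iii), Corollary 2(a) fails even for a sum.

**(v) The last term in (3) carries no correction.** For the population $(1,0,\dots,0)$ with $m=N-1$, we have $s^2=1/N$, while $\hat s^2=0$ with probability $1/N$. For large $N$, this example also shows that the purely sub-Gaussian estimate stated in [20, Theorem 7] fails at $\delta=1/(2N)$.

## 6 Conclusion

Under any strongly Rayleigh design, a smooth statistic behaves like a Gaussian variable with the same mean and variance, up to the influence of one observation. Finite-population corrections for its tails therefore reduce to variance calculations.

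**Limitation.** The absolute constants are not optimized. Definition 1 bounds the Hilbert–Schmidt norm of the second differences, so it is generally uninformative for suprema and for sums of local interactions. We do not know whether the operator norm suffices.

## A Proofs for Section 2

### A.1 Auxiliary Facts

We use three known facts.

**(F1)** If $A$ is admissible, the law of $S\setminus A$ given $A\subseteq S$ is strongly Rayleigh [9].

**(F2)** A strongly Rayleigh design and its conditioning on $\{i\in S\}$ can be coupled so that the two samples are equal or differ by one swap. This is a case of the stochastic covering property [25]; see also [16, 9].

**(F3)** Let $Y$ have mean $0$, variance $1$, and cumulants $|\kappa_j(Y)|\le(j-2)!/\rho^{j-2}$ for $j\ge3$. Then $\sup_x|\mathbb P\{Y\le x\}-\Phi(x)|\le C/\rho$, and
$$\Big|\log\frac{\mathbb P\{Y\ge x\}}{\bar\Phi(x)}\Big|\le\frac{C(1+x)^3}{\rho}\qquad\text{for }x\ge0,\ 1+x\le c\rho .$$
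This is due to Rudzkis, Saulis and Statulevičius; see [14, Theorems 2.1 and 2.4].

**Notation.** List $S$ in uniformly random order as $I_1,\dots,I_m$. Put $S_k=\{I_1,\dots,I_k\}$ and $\mathcal F_k=\sigma(I_1,\dots,I_k)$. Given $\mathcal F_k$, the law of $S$ is the design conditioned to contain $S_k$. For a function $F$ on admissible sets, write
$$F_k=\mathbb E[F(S)\mid\mathcal F_k],\qquad\Gamma F(S)=\sum_{j\in S}(D_jF(S))^2 .$$
A *linear statistic* is $L_a=\sum_{i\in S}a_i$, possibly shifted by a constant. Its *range* is $\max_i a_i-\min_i a_i$.

The next lemma is the standard local-to-global argument [4, 13].

**Lemma 1.** *We have $\operatorname{Var}L_a\le\sum_i\pi_ia_i^2$. For $0\le k<m$,*
$$\mathbb E[(F_{k+1}-F_k)^2\mid\mathcal F_k]\le\frac{\operatorname{Var}(F\mid\mathcal F_k)}{m-k},\tag{4}$$
$$\operatorname{Var}(F\mid\mathcal F_k)\le\mathbb E\Big[\sum_{j\in S\setminus S_k}(D_jF)^2\Bigm|\mathcal F_k\Big].\tag{5}$$

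*Proof.* The polynomial $q(t)=p(\mathbf 1+ta)=t^mp(t^{-1}\mathbf 1+a)$ has only real roots, and $q(0)=1$. Hence
$$0\ge(\log q)''(0)=\operatorname{Var}L_a-\sum_i\pi_ia_i^2 .$$

By (F1), it suffices to prove (4) and (5) for $k=0$. Let $d_i=\mathbb E[F\mid i\in S]-\mathbb EF$. Then
$$\sum_i\pi_id_i^2=\operatorname{Cov}(F,L_d)\le\Big(\operatorname{Var}F\cdot\sum_i\pi_id_i^2\Big)^{1/2}.$$
Since $\mathbb P\{I_1=i\}=\pi_i/m$, this gives (4).

Applying (4) successively gives $\mathbb E\operatorname{Var}(F\mid\mathcal F_{m-1})\ge m^{-1}\operatorname{Var}F$. The left side is at most $\mathbb E(F(S)-F(S_{m-1}))^2=m^{-1}\mathbb E\Gamma F$, which proves (5). □

### A.2 Proof of Theorem 1

Step I treats linear statistics. Step II linearizes $f$ with an exponentially integrable remainder. Step III bounds the remainder on short windows of the linear part, and Step IV combines these estimates.

#### Step I: Linear statistics

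**Lemma 2.** *A linear statistic $L$ of range at most $\omega$ satisfies*
$$|\kappa_j(L)|\le(j-2)!\,(2\omega)^{j-2}\operatorname{Var}L\qquad(j\ge3).$$

*Proof.* Since $|S|$ is fixed, we may shift and scale so that $L=L_a$ with $0\le a_i\le1$ and $\omega=1$. By homogeneity, $p(z)\ne0$ whenever the $z_i$ are nonzero and have arguments in an interval of length less than $\pi$. So $\psi(\zeta)=\log\mathbb Ee^{\zeta L}$ is analytic for $|\operatorname{Im}\zeta|<\pi$.

Fix $\zeta$ with $y=\operatorname{Im}\zeta\in(0,\pi)$. For $s\in[0,1]$ define
$$N_s=\#\{i\in S:a_i>s\},\qquad P_s(w)=\mathbb E[w^{N_s}e^{\zeta L}].$$
If $\arg w=-\phi$ with $0<\phi<\pi$, then $P_s(w)$ is the value of $p$ at a point whose coordinates have arguments in $[0,ys]\cup[ys-\phi,\,y-\phi]$. This set has diameter $\max\{ys,\ y-ys,\ \phi,\ y-\phi\}<\pi$. Thus all roots $w_l$ of $P_s$ have $\operatorname{Im}w_l\ge0$, and
$$\operatorname{Im}\frac{P_s'(1)}{P_s(1)}=\sum_l\operatorname{Im}\frac1{1-w_l}\ge0 .$$
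Since $L=\int_0^1N_s\,ds$, integration over $s$ gives $\operatorname{Im}\psi'(\zeta)\ge0$.

We finish with the classical coefficient estimate for such functions [27]. For $0<\rho<\pi$ and $n\ge1$,
$$\frac{\kappa_{n+1}}{n!}\rho^n=\frac2\pi\int_0^\pi\operatorname{Im}\psi'(\rho e^{i\theta})\sin(n\theta)\,d\theta .$$
Use $|\sin n\theta|\le n\sin\theta$ and let $\rho\uparrow\pi$. This gives $|\kappa_j|\le(j-1)^2(j-2)!\,\pi^{2-j}\kappa_2$. Finally, $(j-1)^2\le4^{j-2}$. □

**Lemma 3.** *Let $L$ be a centered linear statistic with range at most $1$ and variance $s^2$.*

*(a) Every interval $J$ of length $1$ satisfies $\mathbb P\{L\in J\}\le C(1+s^2)^{-1/2}$.*

*(b) Every $z\in\mathbb R$ satisfies $\mathbb P\{L>sz+C(1+z^2)\}\le\bar\Phi(z)$.*

*Proof.* Assume $s>0$. By Lemma 2, (F3) applies to $\pm L/s$ with $\rho=s/2$. Its first assertion gives (a).

For (b), let $A$ be a large absolute constant. Suppose first that $1+|z|\le s/(2A)$. Put
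$$\delta=A(1+|z|)^2/s\le(1+|z|)/2,\qquad x=z+\delta .$$
For $w\in[z,x]$, the ratio $(1+|w|)/(1+|z|)$ lies in $[1/2,3/2]$. If $A$ is large, (F3) applies at $|x|$, with logarithmic error at most $C(1+|z|)^3/s$.

If $x\ge0$, then $z\ge-1$. Since $\varphi(w)/\bar\Phi(w)\ge c(1+|w|)$ for $w\ge-1$,
$$\log\frac{\bar\Phi(z)}{\bar\Phi(x)}\ge\frac{cA(1+|z|)^3}{s}.$$
For large $A$ this exceeds the error, so $\mathbb P\{L>sx\}\le\bar\Phi(z)$. If $x<0$, the same lower bound holds for $\log(\Phi(x)/\Phi(z))$, and (F3) for $-L/s$ gives $\mathbb P\{L\le sx\}\ge\Phi(z)$. Both cases yield (b).

Suppose now that $s<2A(1+|z|)$. Lemma 2 gives
$$\log\mathbb Ee^{\lambda L}\le\frac{s^2\lambda^2}{2(1-2\lambda)}\qquad(0\le\lambda<1/2),$$
and hence $\mathbb P\{L>s\sqrt{2y}+2y\}\le e^{-y}$. Take $y=-\log\bar\Phi(z)\le C(1+z^2)$. Both $s\sqrt{2y}+2y$ and $s|z|$ are at most $C(1+z^2)$, so (b) follows. □

#### Step II: Linearization

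**Lemma 4.** *Let $h>0$ be a function on the support with $\mathbb Eh=1$, and suppose that $h(S)\le2h(S')$ whenever $S$ and $S'$ differ by one swap. Put $\mathcal H=\mathbb E[h\log h]$. Then, for every $F$ and every $l\le m$,*
$$\big|\mathbb E[h_lF]-\mathbb EF\big|\le4\Big(\mathcal H\,\max_{0\le k\le m}\mathbb E[h_k\Gamma F]\Big)^{1/2}.$$

*Proof.* Write $h(A)=\mathbb E[h(S)\mid A\subseteq S]$, so that $h_k=h(S_k)$. By (F1) and (F2),
$$\tfrac12\le h(A\cup\{i\})/h(A)\le2\tag{6}$$
whenever $A\cup\{i\}$ is admissible. By orthogonality of martingale increments and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[h_lF]-\mathbb EF\big|^2\le\sum_{k<m}\mathbb E\frac{(h_{k+1}-h_k)^2}{h_k}\cdot\sum_{k<m}\mathbb E\big[h_k(F_{k+1}-F_k)^2\big].\tag{7}$$

Let $\chi(x)=x\log x-x+1$. Then $\mathcal H=\sum_k\mathbb E[h_k\chi(h_{k+1}/h_k)]$, and $\chi(x)\ge(x-1)^2/4$ on $(0,2]$. So the first sum in (7) is at most $4\mathcal H$.

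For the second sum, (4) and (5) give
$$\mathbb E\big[h_k(F_{k+1}-F_k)^2\big]\le\frac1{m-k}\,\mathbb E\Big[h(S_k)\sum_{j\in S\setminus S_k}(D_jF(S))^2\Big].\tag{8}$$
Fix $S$ and $j\in S$. Let $\alpha$ and $\beta$ be the sums of $h(A)$ over the $k$-subsets $A$ of $S$ that omit and contain $j$, respectively. Each set of the first kind is one swap away from $k$ sets of the second kind. Each set of the second kind is one swap away from $m-k$ sets of the first kind. By (6), such a swap changes $h$ by a factor of at most $4$.

Therefore $k\alpha\le4(m-k)\beta$, and so $\alpha\le4\frac{m-k}m(\alpha+\beta)$. Given $S$, the set $S_k$ is a uniform $k$-subset of $S$. Hence (8) is at most $\frac4m\mathbb E[h_k\Gamma F]$. Summing over $k$ completes the proof. □

From now on, scale $f$ so that $b=1/2$. Define
$$a_i=\mathbb E[D_if(S)\mid i\in S],\qquad L=L_a-\mathbb EL_a,\qquad R(A)=f(A)-\sum_{i\in A}a_i-a_0,$$
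where $a_0$ is chosen so that $\mathbb ER(S)=0$. Then $X=L+R(S)$, and $L$ has range at most $1$.

**Lemma 5.** *We have $\mathbb Ee^{|R|/64}\le3$, and $\mathbb E\operatorname{Var}(R\mid\mathcal F_k)\le\frac{m-k}{4m}$ for all $k$.*

*Proof.* For $|A|\in\{m-1,m\}$ put $g(A)=\sum_{i\in A}(D_iR(A))^2$. Write $G_i=D_iR(S)=D_if(S)-a_i$, so that $|G_i|\le1$.

Apply (5), given $I_1=i$, to the function $A\mapsto D_if(A)$ on sets containing $i$. This gives
$$\mathbb Eg=\sum_i\pi_i\operatorname{Var}(D_if(S)\mid i\in S)\le\mathbb E\sum_{i\ne j}(D_{ij}f(S))^2\le\tfrac14 .$$
The second assertion now follows from (5), because each $j\in S$ lies outside $S_k$ with conditional probability $(m-k)/m$.

Next, $D_iR(S-j)=G_i-D_{ij}f(S)$, so
$$D_jg(S)=G_j^2+2\sum_{i\in S-j}G_i\,D_{ij}f(S)-\sum_{i\in S-j}(D_{ij}f(S))^2 .$$
As vectors indexed by $j\in S$, the three terms have Euclidean norms at most $\sqrt g$, $\sqrt g$ and $1/4$. Hence $\Gamma g\le8g+1$.

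Let $\lambda=\pm1/64$, $\Lambda=\log\mathbb Ee^{\lambda R}$ and $h=e^{\lambda R-\Lambda}$. A swap changes $R$ by at most $2$, so Lemma 4 applies. Put $M=\max_k\mathbb E[h_kg]$. Lemma 4 with $F=g$ yields
$$M\le\tfrac14+4\sqrt{\mathcal H(8M+1)}\le\tfrac14+\tfrac{8M+1}{16}+64\mathcal H,$$
so $M\le1+128\mathcal H$. Since $\Gamma R=g$, Lemma 4 with $F=R$ and $l=m$ then yields
$$\mathcal H+\Lambda=\lambda\,\mathbb E[hR]\le\tfrac1{16}\sqrt{\mathcal H(1+128\mathcal H)}\le\tfrac12\mathcal H+\tfrac{1+128\mathcal H}{512}.$$
Thus $\Lambda\le1/512$ for both signs of $\lambda$, which proves the first assertion. □

#### Step III: The remainder on short windows

Let $V_k=\operatorname{Var}(L\mid\mathcal F_k)$ and $s^2=V_0$.

**Lemma 6.** *For $0\le k\le m$,*
$$\mathbb E(1+V_k)^{-2}\le C(1+s^2)^{-2}\Big(\frac{m+1}{m-k+1}\Big)^{5/2}.$$

*Proof.* We first analyze one step. Consider any strongly Rayleigh design of size $n\ge1$, and a centered linear statistic $Y$ with range at most $1$ and variance $v^2$. Put
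$$v_i^2=\operatorname{Var}(Y\mid i\in S),\qquad d_i=\mathbb E[Y\mid i\in S],\qquad w_i=\mathbb E[Y^2\mid i\in S]-v^2 .$$
The coupling in (F2) changes $Y$ by at most $1$, so
$$|d_i|\le1,\qquad|v_i^2-v^2|\le2v+1,\qquad|w_i|\le2v+1 .\tag{9}$$
By the law of total variance and (4),
$$\sum_i\pi_i(v^2-v_i^2)=\sum_i\pi_id_i^2\le v^2.\tag{10}$$

We claim that $Q:=\sum_i\pi_iw_i^2\le C(v^2+v^3)$. We may assume $Q>0$, and hence $v>0$. Let $H=\sum_{i\in S}w_i$. Then $\operatorname{Cov}(Y^2,H)=Q$, and $\operatorname{Var}H\le Q$ by Lemma 1. The range of $H$ is at most $\omega=4v+2$. With $\tau=v/\sqrt Q$, polarization and Lemma 2 give
$$6\tau Q=\kappa_3(Y+\tau H)-\kappa_3(Y-\tau H)-2\tau^3\kappa_3(H)\le16(1+\tau\omega)v^2+4\tau\omega v^2 .$$
That is, $6Q\le16v\sqrt Q+20\omega v^2$, which proves the claim.

Since $v_i^2-v^2=w_i-d_i^2$, the claim together with (9) and (10) implies
$$\sum_i\pi_i(v_i^2-v^2)^2\le C(v^2+v^3).\tag{11}$$

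Let $A_0\ge36$, $W=A_0+v^2$ and $x_i=(v_i^2-v^2)/W$. By (9), $|x_i|\le1/2$, so $(1+x_i)^{-2}\le1-2x_i+48x_i^2$. By (10) and (11),
$$\sum_i\frac{\pi_i}n(A_0+v_i^2)^{-2}\le W^{-2}\Big(1+\frac{2+CA_0^{-1/2}}n\Big)\le W^{-2}\Big(1+\frac1n\Big)^{5/2},$$
where we fix the absolute constant $A_0$ so that $CA_0^{-1/2}\le1/2$.

By (F1), this estimate applies conditionally at each step, with $n=m,m-1,\dots,m-k+1$. The product of the factors $1+1/n$ is $(m+1)/(m-k+1)$. Replacing $A_0$ by $1$ costs an absolute constant. □

**Lemma 7.** *For every interval $J$ of length $1$ and every $y\ge0$,*
$$\mathbb P\{L\in J,\ |R|>y\}\le\frac{Ce^{-cy}}{1+s}.$$

*Proof.* For $j\ge0$ put $k_j=m-\lfloor2^{-j}m\rfloor$, so that $(m+1)/(m-k_j+1)\le2^{j+1}$. Let $B\in\mathcal F_{k_j}$. Apply Lemma 3(a) conditionally, then Hölder's inequality and Lemma 6:
$$\mathbb P(B\cap\{L\in J\})\le C\,\mathbb E\big[\mathbf 1_B(1+V_{k_j})^{-1/2}\big]\le\frac{C\,2^{5j/8}}{1+s}\,\mathbb P(B)^{3/4}.\tag{12}$$

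Let
$$B_j=\{|R_{k_{j+1}}-R_{k_j}|>2^{-j/24}\}\in\mathcal F_{k_{j+1}}.$$
Lemma 5 gives $\mathbb E(R_{k_{j+1}}-R_{k_j})^2\le2^{-j}$, so $\mathbb P(B_j)\le2^{-11j/12}$. By (12),
$$\mathbb P(B_j\cap\{L\in J\})\le\frac{C\,2^{-j/16}}{1+s}.\tag{13}$$

Put $j_0=\lfloor y/64\rfloor$, $\gamma=\sum_{j\ge0}2^{-j/24}$ and $B_*=\{|R_{k_{j_0}}|>y-\gamma\}$. Lemma 5 and Jensen's inequality give $\mathbb P(B_*)\le Ce^{-y/64}$. By (12),
$$\mathbb P(B_*\cap\{L\in J\})\le\frac C{1+s}\exp\Big\{\Big(\frac58\log2-\frac34\Big)\frac y{64}\Big\}\le\frac{Ce^{-cy}}{1+s}.\tag{14}$$

Since $R_{k_j}=R$ for large $j$, the event $\{|R|>y\}$ is contained in $B_*\cup\bigcup_{j\ge j_0}B_j$. Sum (13) over $j\ge j_0$ and add (14). □

#### Step IV: Conclusion

For $t\in\mathbb R$ and $y\ge0$, Lemma 7 gives
$$\begin{aligned}\mathbb P\{X>t+y\}&\le\mathbb P\{L>t\}+\sum_{l\ge0}\mathbb P\{t-l-1<L\le t-l,\ R>y+l\}\\&\le\mathbb P\{L>t\}+\frac{C_1e^{-cy}}{1+s}.\end{aligned}$$

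Fix $z\in\mathbb R$. Let $z'=z+1/(1+s)$ and $t=sz'+C(1+z'^2)$, with the constant of Lemma 3(b). Then
$$\mathbb P\{L>t\}\le\bar\Phi(z')\le\bar\Phi(z)-\frac{\varphi(|z|+1)}{1+s}.$$
Choose $y=C_2(1+z^2)$, with $C_2$ so large that $C_1e^{-cy}\le\varphi(|z|+1)$ for all $z$. Then $\mathbb P\{X>t+y\}\le\bar\Phi(z)$. By Lemma 5, $|s-\sigma|\le\sqrt{\operatorname{Var}R}\le1/2$. Hence $t+y\le\sigma z+C(1+z^2)$, which proves (1).

For (2), let $F_X$ be the distribution function of $X$ and $F_X^{-1}$ its left-continuous inverse. By randomizing at the atoms, construct a standard normal $Z$ with $X=F_X^{-1}(\Phi(Z))$ almost surely. Write $e(z)=Cb(1+z^2)$.

By (1), $F_X^{-1}(\Phi(z))\le\sigma z+e(z)$. Applying (1) to $-f$ at $-z$ gives $\mathbb P\{X<\sigma z-e(z)\}\le\Phi(z)$. So $F_X^{-1}(\Phi(z))\ge\sigma z-e(z)$, unless $\Phi(z)$ is one of the finitely many values of $F_X$. This proves (2). □

### A.3 Proof of Corollary 2

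We use only (1) for $X$ and $-X$, and denote its constant by $C_0$. We may assume $\sigma>0$.

(a) For all $x>0$,
$$\mathbb P\{X>\sigma\sqrt{2x}+4C_0bx\}\le e^{-x}.$$
For $x\ge1/2$ this follows from (1) with $z=\sqrt{2x}$. For $x<1/2$, Cantelli's inequality gives the bound $1/(1+2x)\le e^{-x}$.

Now take $x=t^2/(2\sigma^2+8C_0bt)$ and put $\beta=4C_0bt/(\sigma^2+4C_0bt)$. The threshold equals $t(\sqrt{1-\beta}+\beta/2)\le t$, which proves (a).

(b) and (c). Put $\varepsilon=C_0b/\sigma$. Suppose that $1+|z|\le1/(8\varepsilon)$, and let $\delta=4\varepsilon(1+|z|)^2\le(1+|z|)/2$. Then $\varepsilon(1+(z\pm\delta)^2)<\delta$. Applying (1) to $X$ at $z-\delta$ and to $-X$ at $-z-\delta$ gives
$$\bar\Phi(z+\delta)\le\mathbb P\{X>\sigma z\}\le\bar\Phi(z-\delta).$$
Since $\varphi(w)/\bar\Phi(w)\le1+|w|$, this proves (b). It also proves (c) for such $z$, because $\delta\max_{|w-z|\le\delta}\varphi(w)\le C\varepsilon$.

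For the remaining $z$, either $\varepsilon\ge1/16$ and (c) is trivial, or $|z|\ge1/(16\varepsilon)$ and (c) follows from Chebyshev's inequality. □

## B Proof for Section 3

The mean value theorem gives $|D_if|\le B/m$. The difference $D_{ij}f$ is the integral of the second derivative of $\Psi$ over a parallelogram with sides $v_i/m$ and $v_j/m$, so $|D_{ij}f|\le B/m^2$. Thus $f$ is $(B/m)$-smooth, and Theorem 3 follows. □

## C Proofs for Section 4

### C.1 Proof of Theorem 4

Shift and scale so that $|K|\le1$, and put $\theta=r/m$. If $\theta>1/4$, then (1) and (2) hold trivially for $\pm U$, since $|U-\mathbb EU|\le2$ and $\operatorname{Var}U\le1$. The conclusions of Corollary 2 follow as in Appendix A.3.

Assume $\theta\le1/4$, so that $m\ge4$ and $r\le m-2$. We show that $U$ is $5\theta$-smooth. Fix $S$, let $T$ be a uniform $r$-subset of $S$, and put $\eta_i=\mathbf 1\{i\in T\}$. Expectations in this proof are over $T$. First,
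$$|D_iU|=\theta\,\big|\mathbb E[K(T)\mid i\in T]-\mathbb E[K(T)\mid i\notin T]\big|\le2\theta .$$

The average of $U(A-j)$ over $j\in A$ equals $U(A)$. Hence $\sum_iD_iU=0$ and $\sum_{j\ne i}D_{ij}U=-D_iU$. Put $\alpha_i=-D_iU/(m-2)$ and write
$$D_{ij}U=\alpha_i+\alpha_j+e_{ij}\qquad(i\ne j).$$
The symmetric array $(e_{ij})$ has zero row sums, so it is orthogonal to the array $(\alpha_i+\alpha_j)$. The latter satisfies
$$\sum_{i\ne j}(\alpha_i+\alpha_j)^2=2(m-2)\sum_i\alpha_i^2\le16\theta^2 .$$

Let $\|e\|^2=\sum_{i\ne j}e_{ij}^2$ and $q=\mathbb P\{i,j\notin T\}\ge\frac34\cdot\frac23=\frac12$. Using the zero row sums,
$$\|e\|^2=\sum_{i\ne j}e_{ij}\,U(S-i-j)=\frac1q\,\mathbb E\Big[K(T)\sum_{i\ne j}e_{ij}\eta_i\eta_j\Big].$$

Let $p_l$ be the probability that $l$ given elements all lie in $T$. The sums of $e_{ij}e_{i'j'}$ over ordered pairs sharing two, one and no indices equal $2\|e\|^2$, $-4\|e\|^2$ and $2\|e\|^2$. Therefore
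$$\mathbb E\Big(\sum_{i\ne j}e_{ij}\eta_i\eta_j\Big)^2=2(p_2-2p_3+p_4)\|e\|^2\le2\theta^2\|e\|^2 .$$
The Cauchy–Schwarz inequality gives $\|e\|^2\le8\theta^2$. Altogether $\sum_{i\ne j}(D_{ij}U)^2\le24\theta^2$, and Theorem 1 applies. □

### C.2 Proof of Theorem 5

Given $\mathcal F_k$, the rest of the sample is a simple random sample of $m-k$ units out of $N-k$. By the usual variance formula, the first inequality of Lemma 1 holds for this design with the extra factor $u/(N-k-1)$. The proof of (4) carries the same factor. With $U_r=\mathbb E[U\mid\mathcal F_r]$, we get
$$\frac{\operatorname{Var}U_r}{\operatorname{Var}U}\le1-\prod_{k=0}^{r-1}\Big(1-\frac u{(m-k)(N-k-1)}\Big)=1-\frac{(m-r)N}{m(N-r)}=\frac{ru}{m(N-r)},$$
where we may assume $\operatorname{Var}U>0$. Since $U=\mathbb E[K(S_r)\mid S]$,
$$\operatorname{Var}U=\operatorname{Cov}(K(S_r),U_r)\le\sigma_K\sqrt{\operatorname{Var}U_r}.$$
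Combining the two displays gives
$$\operatorname{Var}U\le\frac{ru}{m(N-r)}\,\sigma_K^2 .$$
Substituting this into Theorem 4 completes the proof. □
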